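# On the Universal Recovery of Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tikhonov regularization recovers a smooth graph signal from noisy labels in a worst-case optimal way. The optimal parameter, computed by Foucart, Liao, and Veldt, depends on the quantity to be estimated and on the exact smoothness and noise levels. We determine how much accuracy is lost without this knowledge. A single estimate of the signal can be within a factor $2/\sqrt3$ of optimal for all linear quantities and all norms at once. This improves Miller's classical factor $\sqrt2$ and is best possible. If both levels are overestimated by a factor of at most $C$, the best factor is $\sqrt{1+C^2/3}$ for $C\le3$ and $(C+1)/2$ for $C\ge3$. For a quantity fixed in advance, it is $(C+1)/2$ for every $C$, in place of the known factor $C$. The lower bounds apply to all recovery maps and occur, at suitable levels, on every connected graph with at least two labeled vertices and an unlabeled one. The upper bounds are attained by linear maps. The one reaching $2/\sqrt3$ penalizes the power $3/2$ of a reduced Laplacian, and no other power does so.

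## I. Introduction

A graph signal is often reconstructed once and then used for many purposes. From measurements in a few counties, say, one produces a map of the whole country. Some users then read off a national average, others a local value, and others the differences between neighbors. The standard reconstruction minimizes a data-fidelity term plus a multiple of the Laplacian energy [2], [3]. Whoever chooses this multiple rarely knows which questions will be asked, and knows the smoothness of the signal and the size of the errors only roughly.

Optimal recovery settles the choice when all of this is known. Melkman and Micchelli [4] showed that some regularization parameter is worst-case optimal. Foucart, Liao, and Veldt [1] obtained it from a semidefinite program involving the quantity of interest, see also [5], [6]. They noted that overestimating the two levels by a factor $C$ costs at most a factor $C$. They also gave a second parameter, independent of the quantity of interest, that costs at most a factor $2$. For the global worst-case error, the classical guarantee of this kind is due to Miller [7], see also [8]: one parameter is within a factor $\sqrt2$ of optimal in every seminorm. When only the noise level is known, the discrepancy principle [9] gives a factor $2$. More recently, Behrens et al. [10] quantified the effect of a misspecified noise level on Tikhonov regularization under a source condition. These results concern particular methods, and they leave open what the best method can achieve.

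We answer this question. We prove a lower bound for every recovery map that does not know the quantity of interest, allowing arbitrary overestimation factors for the two levels (Theorem 2). We match it by regularization with a data-driven parameter (Theorem 3), and by a linear map when the two factors are equal (Theorem 5). Neither construction needs a semidefinite program. Finally, we show that the factor $C$ of [1] can be lowered to $(C+1)/2$ and no further (Theorem 7).

The constructions have precedents. Our data-driven estimate is a weighted analytic center, a notion used in bounded-error estimation [11]. Fractional Tikhonov filters appear in [12], [13], and certifying a filter mode by mode with the Cauchy–Schwarz inequality is a technique of Magaril-Il'yaev and Osipenko [14]. To our knowledge, the lower bounds are new, as are the weights and exponents that attain them.

## II. The Perspective from Universal Recovery

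We use the setting of [1]. Let $G$ be an undirected weighted graph with $N\ge3$ vertices and Laplacian $L$. There are $n_\ell$ labeled and $n_u$ unlabeled vertices, and $\Lambda:\mathbb R^N\to\mathbb R^{n_\ell}$ is the restriction to the labeled ones. Each connected component contains a labeled vertex, so that $\ker L\cap\ker\Lambda=\{0\}$. Norms are Euclidean unless stated otherwise. One observes $y=\Lambda f+e$, where
$$\|L^{1/2}f\|\le\varepsilon,\qquad \|e\|\le\eta. \tag{1}$$

For a linear quantity of interest $Q:\mathbb R^N\to\mathbb R^n$, the global worst-case error of $\Delta:\mathbb R^{n_\ell}\to\mathbb R^n$ is
$$\operatorname{gwce}_Q(\Delta;\varepsilon,\eta)=\sup\{\|Qf-\Delta(\Lambda f+e)\|:\ f,e\text{ satisfy (1)}\}.$$
Its infimum over all maps $\Delta$ is denoted by $\operatorname{rad}_Q(\varepsilon,\eta)$. By [1, Theorem 1 and Lemmas 2–3],
$$\begin{aligned}\operatorname{rad}_Q(\varepsilon,\eta)^2&=\max\{\|Qh\|^2:\ \|L^{1/2}h\|\le\varepsilon,\ \|\Lambda h\|\le\eta\}\\&=\min\{c\varepsilon^2+d\eta^2:\ c,d\ge0,\ cL+d\Lambda^*\Lambda\succeq Q^*Q\}.\end{aligned} \tag{2}$$

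The user knows only overestimates $\bar\varepsilon,\bar\eta>0$ and factors $A,B\ge1$ such that
$$(\varepsilon,\eta)\in\mathcal P:=[\bar\varepsilon/A,\bar\varepsilon]\times[\bar\eta/B,\bar\eta].$$
Exact knowledge is the case $A=B=1$. We say that

- $\Delta:\mathbb R^{n_\ell}\to\mathbb R^n$ is *$K$-optimal for $Q$* if $\operatorname{gwce}_Q(\Delta;\varepsilon,\eta)\le K\operatorname{rad}_Q(\varepsilon,\eta)$ for all $(\varepsilon,\eta)\in\mathcal P$;
- $\Delta:\mathbb R^{n_\ell}\to\mathbb R^N$ is *$K$-universal* if $Q\circ\Delta$ is $K$-optimal for every linear $Q$.

Universality is decided by two quantities: the weighted differences along edges and the values at labeled vertices.

**Lemma 1.** A map $\Delta$ is $K$-universal if and only if, for all $(\varepsilon,\eta)\in\mathcal P$ and all $f,e$ satisfying (1), the error $h=f-\Delta(\Lambda f+e)$ obeys
$$\|L^{1/2}h\|\le K\varepsilon\qquad\text{and}\qquad\|\Lambda h\|\le K\eta. \tag{3}$$

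*Proof.* By (2), $\operatorname{rad}_{L^{1/2}}\le\varepsilon$ and $\operatorname{rad}_\Lambda\le\eta$, so (3) is necessary. Conversely, (3) makes $h/K$ admissible in the maximum in (2), whence $\|Qh\|\le K\operatorname{rad}_Q$. ∎

Condition (3) gives the same guarantee for any norm on $\mathbb R^n$. Indeed, both signals $\pm h/K$ are consistent with $y=0$, so every recovery map has worst-case error at least $\|Qh\|/K$ in that norm.

## III. Selection of the Recovery Map

After some preparation, we prove the lower bound, attain it in two ways, and turn to the case where $Q$ is known.

### A. Rundown on the reduced Laplacian and the constants

For $\tau\in(0,1)$, let $\Delta_\tau(y)$ minimize $(1-\tau)\|L^{1/2}f\|^2+\tau\|\Lambda f-y\|^2$, and define $\Delta_0,\Delta_1$ as limits. If $(c,d)\ne(0,0)$ is feasible in (2) and $\tau=d/(c+d)$, then [1, Lemma 3] states that
$$\|Qf-Q\Delta_\tau(\Lambda f+e)\|^2\le c\|L^{1/2}f\|^2+d\|e\|^2\quad\text{for all }f,e. \tag{4}$$
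The cases $c=0$ and $d=0$ follow by continuity.

The map $H=\Delta_1$ is the harmonic extension: $Hx$ minimizes $\|L^{1/2}f\|$ subject to $\Lambda f=x$. The matrix $S=H^*LH$ is the Kron-reduced Laplacian [15]. Every signal splits as $f=Hx+g$ with $x=\Lambda f$ and $g\in\ker\Lambda$, and
$$\|L^{1/2}f\|^2=\langle Sx,x\rangle+\|L^{1/2}g\|^2. \tag{5}$$
It follows that $\Delta_\tau=H(I+\frac{1-\tau}{\tau}S)^{-1}$. We have $S\mathbf 1=0$, and $S$ has a positive eigenvalue as soon as some component contains two labeled vertices. If $Sv=\sigma v$ with $\|v\|=1$, then (5) gives
$$\|L^{1/2}h\|\ge\sqrt\sigma\,|\langle\Lambda h,v\rangle|\quad\text{for all }h\in\mathbb R^N. \tag{6}$$

For $C\ge1$ and $t\in[0,1]$, define
$$\phi_C(t)=\max_{0\le x\le1}\sqrt{1-x^2+t^2(C+x)^2}=\begin{cases}\sqrt{1+\dfrac{C^2t^2}{1-t^2}},&(C+1)t^2\le1,\\[2mm](C+1)t,&(C+1)t^2\ge1.\end{cases} \tag{7}$$
The maximizer is $x=Ct^2/(1-t^2)$ in the first case and $x=1$ in the second. The function $\phi_C$ is continuous and strictly increasing, with $\phi_C(0)=1$. Hence there is a unique $t_*\in(0,1)$ such that
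$$\phi_A(t_*)=\phi_B(1-t_*)=:\kappa(A,B).$$
For $A=B=C$, one has $t_*=1/2$ and
$$\kappa(C,C)=\begin{cases}\sqrt{1+C^2/3},&1\le C\le3,\\(C+1)/2,&C\ge3.\end{cases}$$
In particular, $\kappa(1,1)=2/\sqrt3$. We write $a$ and $b$ for the maximizers in (7) associated with $\phi_A(t_*)$ and $\phi_B(1-t_*)$.

### B. A lower bound on every graph

**Theorem 2.** Suppose that $n_u\ge1$ and that, for some eigenvalue $\sigma>0$ of $S$,
$$\frac{\bar\varepsilon}{\bar\eta}=\sqrt\sigma\;\frac{1+b/B}{1+a/A}. \tag{8}$$
Then every $K$-universal map, linear or not, has $K\ge\kappa(A,B)$.

When $A=B$, condition (8) says that $\bar\varepsilon^2/\bar\eta^2$ is an eigenvalue of $S$.

*Proof.* Let $v$ be a unit eigenvector for $\sigma$. Choose $g\in\ker\Lambda$ with $\|L^{1/2}g\|=1$, and let $k=\mathbf 1/\sqrt{n_\ell}\in\mathbb R^N$. Then $Lk=0$, and $\Lambda k$ is a unit vector orthogonal to $v$. Put
$$\varepsilon_0=\bar\varepsilon/A,\qquad\eta_0=\bar\eta/B,\qquad x_1=-a\varepsilon_0/\sqrt\sigma,\qquad x_2=\bar\varepsilon/\sqrt\sigma.$$
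By (8),
$$x_2-x_1=(A+a)\varepsilon_0/\sqrt\sigma=(B+b)\eta_0. \tag{9}$$
Consider the observation $y=(x_1+\bar\eta)v=(x_2-b\eta_0)v$ and the four signals
$$f_1^\pm=x_1Hv\pm\varepsilon_0\sqrt{1-a^2}\,g,\qquad f_2^\pm=x_2Hv\pm\eta_0\sqrt{1-b^2}\,k.$$
They satisfy
$$\|L^{1/2}f_1^\pm\|=\varepsilon_0,\quad\|\Lambda f_1^\pm-y\|=\bar\eta,\qquad\|L^{1/2}f_2^\pm\|=\bar\varepsilon,\quad\|\Lambda f_2^\pm-y\|=\eta_0.$$
Both $(\varepsilon_0,\bar\eta)$ and $(\bar\varepsilon,\eta_0)$ belong to $\mathcal P$.

Let $\Delta$ be $K$-universal, and set $z=\Delta(y)$ and $\zeta=\langle\Lambda z,v\rangle$. Suppose first that $\zeta-x_1\ge t_*(x_2-x_1)$. Using (3), the parallelogram identity, (6), and (9), we obtain
$$\begin{aligned}K^2\varepsilon_0^2&\ge\tfrac12\sum_\pm\|L^{1/2}(f_1^\pm-z)\|^2=\|L^{1/2}(x_1Hv-z)\|^2+(1-a^2)\varepsilon_0^2\\&\ge\big(t_*^2(A+a)^2+1-a^2\big)\varepsilon_0^2=\kappa(A,B)^2\varepsilon_0^2.\end{aligned}$$
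Otherwise $x_2-\zeta>(1-t_*)(x_2-x_1)$, and then
$$\begin{aligned}K^2\eta_0^2&\ge\tfrac12\sum_\pm\|\Lambda(f_2^\pm-z)\|^2=\|x_2v-\Lambda z\|^2+(1-b^2)\eta_0^2\\&\ge\big((1-t_*)^2(B+b)^2+1-b^2\big)\eta_0^2=\kappa(A,B)^2\eta_0^2.\qquad∎\end{aligned}$$

**Remark.** The bound is stable: if (8) holds only up to a factor $\varrho\ge1$, then $K\ge\kappa(A,B)/\varrho$. Indeed, dividing $\bar\varepsilon$ or $\bar\eta$ by at most $\varrho$ restores (8), and Lemma 1 shows that the map is $\varrho K$-universal for the new box.

### C. Attainment by regularization

Let $\mathcal F_y=\{f:\|L^{1/2}f\|\le\bar\varepsilon,\ \|\Lambda f-y\|\le\bar\eta\}$. This set is compact and convex, and only observations for which it is nonempty matter.

**Theorem 3.** If $\mathcal F_y\neq\emptyset$, the product of slacks
$$\Pi(f)=\big(\bar\varepsilon-\|L^{1/2}f\|\big)^{1-t_*}\big(\bar\eta-\|\Lambda f-y\|\big)^{t_*}$$
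has a unique maximizer $\hat f$ over $\mathcal F_y$, and $\hat f=\Delta_\tau(y)$ for some $\tau\in[0,1]$ depending on $y$. The map $y\mapsto\hat f$ is $\kappa(A,B)$-universal, for every graph and all $\bar\varepsilon,\bar\eta$.

The first sentence is justified in §1 of the supplementary material. It reduces the computation of $\hat f$ to a one-dimensional search. The error bound rests on the following lemma, proved in §2.

**Lemma 4.** Let $t\in(0,1)$ and $0<\varepsilon\le\bar\varepsilon\le C\varepsilon$. Let $u,w$ be vectors with $\|u\|\le\varepsilon$ and $\|w\|<\bar\varepsilon$. If
$$\big(\bar\varepsilon-\|(1-s)w+su\|\big)^{1-t}(1-s)^t\le(\bar\varepsilon-\|w\|)^{1-t}\quad\text{for all }s\in[0,1], \tag{10}$$
then $\|u-w\|\le\phi_C(t)\,\varepsilon$.

*Proof of Theorem 3.* Let $(\varepsilon,\eta)\in\mathcal P$, let $f,e$ satisfy (1), and set $y=\Lambda f+e$. Then $f\in\mathcal F_y$. If $\Pi(\hat f)=0$, then $f$ is a maximizer too, so $f=\hat f$.

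Assume now that $\Pi(\hat f)>0$, and put $f_s=(1-s)\hat f+sf\in\mathcal F_y$. By convexity,
$$\bar\eta-\|\Lambda f_s-y\|\ge(1-s)\big(\bar\eta-\|\Lambda\hat f-y\|\big).$$
Thus $\Pi(f_s)\le\Pi(\hat f)$ implies (10) with $u=L^{1/2}f$, $w=L^{1/2}\hat f$, and $t=t_*$. Lemma 4 yields $\|L^{1/2}(f-\hat f)\|\le\phi_A(t_*)\varepsilon$.

Exchanging the two slacks, with $u=\Lambda f-y$, $w=\Lambda\hat f-y$, and $t=1-t_*$, gives $\|\Lambda(f-\hat f)\|\le\phi_B(1-t_*)\eta$. Lemma 1 concludes the proof. ∎

**Remark.** With exact levels, the rule is to maximize $(\varepsilon-\|L^{1/2}f\|)(\eta-\|\Lambda f-y\|)$. Its output is consistent with the model and the data, so it also retains the local factor $2$ of [1, Theorem 4].

**Remark.** If only $\eta$ is known exactly, then $\kappa(A,1)<\phi_1(1)=2$, and $\kappa(A,1)\to2$ as $A\to\infty$. The factor $2$ of the discrepancy principle is thus a limiting case. An extension to more than two constraints is given in §7.

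### D. Attainment by a linear map

No fixed parameter $\tau$ reaches $2/\sqrt3$ in general, as Section IV shows. A linear map does reach it once the power of the penalty is changed.

**Theorem 5.** Set
$$C=\sqrt{AB},\qquad D=\max\{C,3\},\qquad p=\frac D{D-1},\qquad\gamma=\frac{A\bar\eta^2}{B\bar\varepsilon^2}.$$
The linear map
$$\Delta=H\big(I+(\gamma S)^p\big)^{-1} \tag{11}$$
is $\kappa(C,C)$-universal on every graph. If $n_u\ge1$ and $1/\gamma$ is an eigenvalue of $S$, no linear map has a smaller factor.

The map (11) denoises the labels by minimizing $\|x-y\|^2+\langle(\gamma S)^px,x\rangle$ and then extends them harmonically. For $A=B$, it matches the lower bound for nonlinear maps. The exponent is $p=3/2$ whenever $C\le3$. It comes from the following inequalities, proved in §3.

**Lemma 6.** Let $D\ge3$, $p=D/(D-1)$, $\mu>0$, and $\psi=1/(1+\mu^p)$. Then
$$(1-\psi)^2+D\mu\psi^2\le\frac{D+1}4,\qquad\psi^2+\frac D\mu(1-\psi)^2\le\frac{D+1}4.$$

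*Proof of Theorem 5.* The cone generated by $\mathcal P$ is
$$\{(\varepsilon,\eta):\ 1/C\le\eta/(\sqrt\gamma\,\varepsilon)\le C\}. \tag{12}$$
Write $f=Hx+g$. Let $x_j,e_j$ be the coordinates of $x,e$ in an orthonormal eigenbasis $(v_j)$ of $\gamma S$, with eigenvalues $\mu_j$. With $\psi_j=1/(1+\mu_j^p)$, the error is
$$h=g+\sum_j\theta_jHv_j,\qquad\theta_j=(1-\psi_j)x_j-\psi_je_j.$$
Put $c=(D+1)/4\ge1$. The Cauchy–Schwarz inequality and Lemma 6 give
$$\mu_j\theta_j^2\le c\,(\mu_jx_j^2+e_j^2/D),\qquad\theta_j^2\le c\,(\mu_jx_j^2/D+e_j^2).$$
These also hold when $\mu_j=0$, since then $\theta_j=-e_j$. Summing over $j$ and using (5), $c\ge1$, and (12), we arrive at
$$\begin{aligned}\gamma\|L^{1/2}h\|^2&\le c\,(\gamma\varepsilon^2+\eta^2/D)\le c\,(1+C^2/D)\,\gamma\varepsilon^2,\\\|\Lambda h\|^2&\le c\,(\gamma\varepsilon^2/D+\eta^2)\le c\,(1+C^2/D)\,\eta^2.\end{aligned}$$
Whether $D=3$ or $D=C$, one has $c(1+C^2/D)=\kappa(C,C)^2$. Lemma 1 gives the first claim.

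By homogeneity, a linear map satisfying (3) on $\mathcal P$ satisfies it on the cone (12). This cone contains the box $[1/C,1]\times[\sqrt\gamma/C,\sqrt\gamma]$. Theorem 2 applied to this box gives the second claim. ∎

**Remark.** For $A=B=1$, the exponent $3/2$ is the only one for which (11) is $2/\sqrt3$-universal on all graphs, see §4.

### E. A quantity of interest known in advance

We return to the situation of [1, §5], where $Q$ is given and both levels are overestimated by a factor of at most $C$. The proof of the next result is in §5.

**Theorem 7.** Let $A=B=C$. For every graph and every linear $Q$, there is a linear map that is $(C+1)/2$-optimal for $Q$. It can be taken to be a convex combination of at most two maps $Q\circ\Delta_\tau$. Conversely, if $\bar\varepsilon^2/\bar\eta^2$ is an eigenvalue of $S$, there is a linear functional $Q$ for which no recovery map has a smaller factor.

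Knowing $Q$ therefore lowers the worst-case factor when $C<3$, and does not lower it when $C\ge3$. We do not determine the best factor for a known $Q$ when $A\ne B$.

**Remark.** The upper bounds in Theorems 3, 5, and 7 use only that $L\succeq0$, that $\Lambda$ is onto, and that $\ker L\cap\ker\Lambda=\{0\}$. They apply to any finite-dimensional linear inverse problem with these properties.

## IV. Validation on Explicit Graphs

The table lists exact worst-case factors over all graphs, levels, and quantities. The entries for the earlier rules are justified in §6 and in the second example below.

| Method | Uses $Q$ | Levels | Exact factor |
|---|---|---|---|
| Parameter of [1, Theorem 4] | no | exact | $2$ |
| Best $\tau$ independent of $y$ | no | exact | $(1+\sqrt2)/2\approx1.207$ |
| Best recovery map | no | exact | $2/\sqrt3\approx1.155$ |
| Parameter of [1, Theorem 1] | yes | within $C$ | $C$ |
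| Best recovery map | yes | within $C$ | $(C+1)/2$ |
| Best recovery map | no | within $C$ | $\kappa(C,C)$ |

For $C>\sqrt{3/2}$, the map (11) thus has a better guarantee than the semidefinite program, although it ignores $Q$. At $C=2$, the factors are about $1.528$ and $2$.

Both examples below are unweighted and have exact levels $\varepsilon=\eta=1$.

The first example shows that the obstruction already arises for values at vertices. Take a star with an unlabeled center $o$, an unlabeled leaf $j$, and $M$ labeled leaves, one of which is called $i$. Add an isolated labeled vertex $k$. Let $Q_1f=(f_i,f_j)$ and $Q_2f=(f_i,f_k)$. Any $h$ admissible in (2) satisfies $\sqrt M|h_o|\le\|L^{1/2}h\|+\|\Lambda h\|\le2$. Hence
$$\operatorname{rad}_{Q_1}\le1+\sqrt{8/M},\qquad\operatorname{rad}_{Q_2}\le1.$$
Suppose that the label at $i$ is $2/3$ and that all other labels vanish. Writing $\delta_i$ for the indicator of vertex $i$, the four signals
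$$-\tfrac13\delta_i\pm\tfrac{\sqrt8}3\delta_j,\qquad\delta_i\pm\tfrac{\sqrt8}3\delta_k$$
are consistent with these data. An estimate $z$ with $z_i\ge1/3$ has squared $Q_1$-error at least $4/9+8/9=4/3$ on one of the first two. An estimate with $z_i\le1/3$ has squared $Q_2$-error at least $4/3$ on one of the last two. As $M\to\infty$, these two quantities alone force the factor $2/\sqrt3$.

The second example rules out a fixed parameter. Take the tree on eleven vertices whose root has two children, each carrying four leaves, and label all vertices except the root. Consider signals that vanish at the root, are opposite on the two branches, and are constant on the leaves of each branch. On them, $L$ acts as $\left[\begin{smallmatrix}5&-4\\-1&1\end{smallmatrix}\right]$. They are harmonic at the root, so $S$ has the eigenvalues $\sigma_\pm=(\sqrt2\pm1)^2$.

For a unit eigenvector $v$ with eigenvalue $\sigma$, take $f=Hv/\sqrt\sigma$ and $e=-v$. The error of $\Delta_\tau$ is
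$$h=\Big(\frac{1-\psi}{\sqrt\sigma}+\psi\Big)Hv,\qquad\psi=\frac{\tau}{\tau+(1-\tau)\sigma}.$$
If $\tau\ge1/2$, choose $\sigma_+$, so that $\|L^{1/2}h\|=1+\sqrt2\,\psi$ and $\psi\ge1/(4+2\sqrt2)$. If $\tau\le1/2$, choose $\sigma_-$, so that $\|\Lambda h\|=1+\sqrt2(1-\psi)$ and $1-\psi\ge1/(4+2\sqrt2)$. In both cases, the universality factor of $\Delta_\tau$ is at least $(1+\sqrt2)/2$.

## Supplementary Material

This part contains the arguments postponed from the main text.

**§1. The maximizer of $\Pi$ is unique and is a regularizer.** A maximizer exists by compactness. Let $f,f'$ be two maximizers. We claim that each slack takes the same value at $f$, $f'$, and $(f+f')/2$.

If the maximum is positive, the claim holds because the slacks are concave, while the logarithm is strictly concave and strictly increasing.

If the maximum is zero, then both slacks vanish on all of $\mathcal F_y$. Indeed, if the first were positive at some point, a small step toward $Hy$ would make both positive. If the second were positive, a small step toward $0$ would do the same.

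The claim and the parallelogram identity give $L^{1/2}f=L^{1/2}f'$ and $\Lambda f=\Lambda f'$. Hence $f=f'$.

By uniqueness, no $f\ne\hat f$ satisfies both $\|L^{1/2}f\|\le\|L^{1/2}\hat f\|$ and $\|\Lambda f-y\|\le\|\Lambda\hat f-y\|$. The point $(\|L^{1/2}\hat f\|^2,\|\Lambda\hat f-y\|^2)$ therefore lies on the boundary of the convex set
$$\{(\alpha,\beta):\ \alpha\ge\|L^{1/2}f\|^2\text{ and }\beta\ge\|\Lambda f-y\|^2\text{ for some }f\}.$$
A supporting line at this point has a normal $(1-\tau,\tau)$ with $\tau\in[0,1]$. For $\tau\in(0,1)$, this means that $\hat f=\Delta_\tau(y)$. For $\tau=1$, we get $\Lambda\hat f=y$, and $\hat f$ has minimal energy under this constraint, so $\hat f=\Delta_1(y)$. For $\tau=0$, we get $L\hat f=0$, and $\hat f$ has minimal residual under this constraint, so $\hat f=\Delta_0(y)$. ∎

**§2. Proof of Lemma 4.** The case $w=0$ is clear, since $\phi_C\ge1$. Otherwise, set $\rho=\|w\|$ and $\xi=-\langle u,w\rangle/\rho$, so that $|\xi|\le\varepsilon$. The derivative of $s\mapsto\|(1-s)w+su\|$ at $0$ is $-(\xi+\rho)$.

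Equality holds in (10) at $s=0$. The logarithmic derivative of the left-hand side is thus nonpositive there:
$$(1-t)\frac{\xi+\rho}{\bar\varepsilon-\rho}-t\le0,\qquad\text{that is,}\qquad\xi+\rho\le t(\bar\varepsilon+\xi).$$
Moreover,
$$\|u-w\|^2=\|u\|^2+2\xi\rho+\rho^2=\|u\|^2-\xi^2+(\xi+\rho)^2.$$
If $\xi+\rho\le0$, then $2\xi\rho+\rho^2\le0$ and $\|u-w\|\le\varepsilon$. If $\xi+\rho>0$, then
$$\|u-w\|^2\le\varepsilon^2-\xi^2+t^2(C\varepsilon+|\xi|)^2\le\phi_C(t)^2\varepsilon^2,$$
by (7) with $x=|\xi|/\varepsilon$. ∎

**§3. Proof of Lemma 6.** Let $s=\mu^p$. The weighted arithmetic–geometric mean inequality gives $D\mu=Ds^{1-1/D}\le(D-1)s+1$. Since $D\ge3$ and $4s\le(1+s)^2$,
$$s^2+D\mu\le(1+s)^2+(D-3)s\le\frac{D+1}4(1+s)^2.$$
Dividing by $(1+s)^2$ yields the first inequality. Replacing $\mu$ by $1/\mu$ exchanges $\psi$ and $1-\psi$, which yields the second. ∎

**§4. The exponent $3/2$ is forced.** Let $A=B=1$, and rescale the weights and signals so that $\varepsilon=\eta=1$. Suppose that $n_u\ge1$ and that $S$ has unit eigenvectors $v,v'$ with eigenvalues $1$ and $\mu\in(0,\infty)\setminus\{1\}$. Every such $\mu$ occurs, for instance on two disjoint weighted edges with labeled endpoints and one unlabeled pendant vertex.

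We show that if $H\psi(S)$ is $2/\sqrt3$-universal for a function $\psi$, then
$$\frac{3-\mu}{3+\mu}\le\psi(\mu)\le\frac2{1+3\mu}. \tag{13}$$

First, $\psi(0)=1$, since otherwise the error on constant signals is unbounded. Next, the proof of Theorem 2 here has $a=b=1/3$, $x_1=-1/3$, $x_2=1$, and $y=\frac23v$. It gives $K>2/\sqrt3$ unless $\zeta=1/3$. Hence $\psi(1)=1/2$.

Take $g,k$ as in that proof. For small real numbers $x',e'$, put $\theta=(1-\psi(\mu))x'-\psi(\mu)e'$. Consider
$$f=H\big(-\tfrac s3v+x'v'\big)+\alpha g,\qquad e=sv+e'v',$$
where $s^2=1-e'^2$ and $\alpha^2=1-s^2/9-\mu x'^2$. This pair satisfies (1), and its error obeys
$$\|L^{1/2}h\|^2=\tfrac49s^2+\mu\theta^2+\alpha^2=\tfrac43+\mu\theta^2-\mu x'^2-\tfrac13e'^2.$$
Thus $\mu\theta^2\le\mu x'^2+e'^2/3$ for all small $x',e'$, and by homogeneity for all $x',e'$. This means that $(1-\psi(\mu))^2+3\mu\psi(\mu)^2\le1$, which gives the upper bound in (13).

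Similarly, consider
$$f=H(sv+x'v'),\qquad e=-\tfrac s3v+e'v'+\beta\Lambda k,$$
where now $s^2=1-\mu x'^2$ and $\beta^2=1-s^2/9-e'^2$. Then
$$\|\Lambda h\|^2=\tfrac43+\theta^2-\tfrac13\mu x'^2-e'^2.$$
This forces $\psi(\mu)^2+3(1-\psi(\mu))^2/\mu\le1$, which gives the lower bound in (13).

Both bounds in (13) have value $1/2$ and slope $-3/8$ at $\mu=1$. The function $1/(1+\mu^p)$ has slope $-p/4$ there, so $p=3/2$. ∎

**§5. Proof of Theorem 7.** For the upper bound, we may assume that $Q\ne0$ and, by (2) and (4), that $C>1$. For $\rho>0$ and a linear map $T$, write
$$r(\rho)=\operatorname{rad}_Q(\bar\varepsilon,\rho\bar\eta),\qquad E_T(\rho)=\operatorname{gwce}_Q(T;\bar\varepsilon,\rho\bar\eta).$$
By homogeneity, it suffices to find $T$ with $E_T\le\frac{C+1}2r$ on $J=[1/C,C]$.

By (2), $r$ is positive and nondecreasing, and $r(\rho)/\rho$ is nonincreasing. In particular, $r$ is continuous. For each $s>0$, (2) and (4) provide a map $T_s=Q\circ\Delta_{\tau(s)}$ and a number $\theta_s\in[0,1]$ such that
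$$r(\rho)\le E_{T_s}(\rho)\le r(s)\sqrt{1-\theta_s+\theta_s\rho^2/s^2}\quad\text{for all }\rho>0. \tag{14}$$
We proceed in three steps.

*a) An average that succeeds at both ends of $J$.* Let $T=(1-\lambda)T_C+\lambda T_{1/C}$ with $\lambda\in[0,1]$. By (14) and the triangle inequality,
$$E_T(\rho)\le\ell(\rho):=(1-\lambda)\,r(C)+\lambda\,r(1/C)\,C\rho\quad\text{on }J.$$
Put $q=r(C)/r(1/C)\in[1,C^2]$, $X=q-1$, and $Y=C^2/q-1$. Then $X,Y\ge0$,
$$X+Y\ge2(C-1),\qquad XY=C^2-1-(X+Y)\le(C-1)^2.$$
With $\lambda=X/(X+Y)$, the ratio $\ell/r$ at either endpoint of $J$ equals
$$1+\frac{XY}{X+Y}\le\frac{C+1}2.$$

*b) If the average fails inside $J$, a single parameter succeeds.* Let $M=\max_J\ell/r$. If $M\le(C+1)/2$, we are done. Otherwise, the maximum is attained at an interior point $s$. With $\theta=\theta_s$ and $x=\rho/s$, we have
$$\ell(\rho)/M\le r(\rho)\le r(s)\sqrt{1-\theta+\theta x^2}\quad\text{on }J,$$
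with equalities at $\rho=s$. The affine function $\ell/M$ is therefore tangent to the right-hand side at $s$. It thus equals $r(s)\,m$, where $m=1-\theta+\theta x$.

As in the Kantorovich inequality,
$$1-\theta+\theta x^2=(1+x)m-x\le\frac{(1+x)^2}{4x}\,m^2.$$
Since $x\in[C^{-2},C^2]$, we conclude that, on $J$,
$$\frac{E_{T_s}(\rho)}{r(\rho)}\le\frac{\sqrt{1-\theta+\theta x^2}}m\le\frac{1+x}{2\sqrt x}\le\frac{C+1/C}2\le\frac{C+1}2.$$

*c) The lower bound.* Let $Sv=\sigma v$ with $\|v\|=1$ and $\bar\varepsilon=\sqrt\sigma\,\bar\eta$. Set $Qf=\langle\Lambda f,v\rangle$. By (2) and (6),
$$\operatorname{rad}_Q(\varepsilon,\eta)\le\min\{\varepsilon/\sqrt\sigma,\eta\}. \tag{15}$$
The observation $y=(1-1/C)\bar\eta v$ is consistent with the signal $-(\bar\eta/C)Hv$ at the levels $(\bar\varepsilon/C,\bar\eta)$. It is also consistent with $\bar\eta Hv$ at the levels $(\bar\varepsilon,\bar\eta/C)$. At both pairs of levels, $\operatorname{rad}_Q\le\bar\eta/C$. The two values of $Q$ differ by $(C+1)\bar\eta/C$, so any $K$-optimal map has $2K\ge C+1$. ∎

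**§6. Exact factors of the earlier rules.** Let $\sigma>0$, $v$, and $Q=\langle\Lambda\,\cdot\,,v\rangle$ be as in §5 c), now with arbitrary levels.

*The parameter of [1, Theorem 1].* The upper bound $C$ is proved in [1, §5]. By (6) and by testing on $Hv$, the semidefinite constraint in (2) is equivalent to $c\sigma+d\ge1$. If $\bar\varepsilon=(1+\delta)\sqrt\sigma\,\bar\eta$ with $\delta>0$, the program run with $\bar\varepsilon,\bar\eta$ selects $(c,d)=(0,1)$. The resulting map is $y\mapsto\langle y,v\rangle$. At the levels $(\bar\varepsilon/C,\bar\eta)$, its worst-case error is $\bar\eta$, whereas (15) gives $\operatorname{rad}_Q\le(1+\delta)\bar\eta/C$. Letting $\delta\to0$ shows that $C$ is sharp.

*The parameter of [1, Theorem 4].* This parameter equalizes $\|L^{1/2}\Delta_\tau(y)\|/\varepsilon$ and $\|\Lambda\Delta_\tau(y)-y\|/\eta$, and [1] proves the upper bound $2$. Let $\nu=\varepsilon/\sqrt\sigma<\eta$, $f=-\nu Hv$, and $e=\eta v$. The output is $xHv$ with $x/\nu=(\eta-\nu-x)/\eta$. Its $Q$-error is $x+\nu=2\nu\eta/(\eta+\nu)$, whereas $\operatorname{rad}_Q\le\nu$. Letting $\nu/\eta\to0$ shows that $2$ is sharp.

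*A parameter independent of $y$.* The tree in Section IV gives the lower bound $(1+\sqrt2)/2$. For the upper bound, take Miller's choice $(1-\tau)/\tau=\eta^2/\varepsilon^2$. Put $\alpha=\|L^{1/2}h\|/\varepsilon$ and $\beta=\|\Lambda h\|/\eta$. Testing the normal equation against the error $h$ gives
$$\alpha^2+\beta^2=\frac{\langle Lf,h\rangle}{\varepsilon^2}-\frac{\langle e,\Lambda h\rangle}{\eta^2}\le\alpha+\beta.$$
Hence $(\alpha-\frac12)^2+(\beta-\frac12)^2\le\frac12$, so that $\alpha,\beta\le(1+\sqrt2)/2$. ∎

**§7. More than two constraints.** Several graphs on one vertex set, or several sources of labels, lead to constraints $\|R_if-y_i\|\le1$ for $i=1,\dots,m$. Assume that $m\ge2$, that $\bigcap_i\ker R_i=\{0\}$, and that some signal is consistent with the constraints. We claim that there is an $\hat f$ such that every consistent $f$ satisfies
$$\max_i\|R_i(f-\hat f)\|\le\phi_1(1-1/m)=\begin{cases}m/\sqrt{2m-1},&m=2,3,\\2-2/m,&m\ge4,\end{cases}$$
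and that this constant is sharp over all systems $(R_i,y_i)$. The value $2-2/m$ is Bohnenblust's constant [16] in dimension $m-1$, although the dimension is unrestricted here.

For $\delta>0$, maximize $\prod_i(1+\delta-\|R_if-y_i\|)^{1/m}$ over the set where all slacks are nonnegative. The proof of Theorem 3 applies to each $i$, with $t=1-1/m$ and $C=1+\delta$ in Lemma 4. Any cluster point of the maximizers as $\delta\to0$ satisfies the claim.

For sharpness, take signals $(x,\alpha)\in\mathbb R^m\times\mathbb R^m$ with $\sum_jx_j=0$, and let $R_i(x,\alpha)=(x_i,\alpha_i)$. Let $a$ be the maximizer in (7) for $\phi_1(t)$, where $t=1-1/m$. Put $\beta=(m-1-a)/m$ and $y_i=(-\beta,0)$. For each $i$, the two signals given by
$$(x_i,\alpha_i)=\big(-a-\beta,\ \pm\sqrt{1-a^2}\big),\qquad(x_j,\alpha_j)=(1-\beta,0)\quad\text{for }j\ne i$$
are consistent. Any estimate $(\hat x,\hat\alpha)$ has $\hat x_i\ge0$ for some $i$. On one of the two corresponding signals, its squared $R_i$-error is at least
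$$(a+\beta)^2+1-a^2=t^2(1+a)^2+1-a^2=\phi_1(t)^2.\qquad∎$$
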